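# Learning Every VC Class under Pure Per-Attribute Privacy from O(VC · log² d) Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-attribute differential privacy protects each attribute of each record, and is known to make a few learning problems much cheaper than they are under record-level privacy. Whether it does so for every hypothesis class has remained open. We show that it does. Every class of VC dimension $v$ over $d$ binary attributes has a proper agnostic learner with pure per-attribute privacy that uses $O(v\log^2 d)$ examples, at constant accuracy and privacy. Some classes need $\Omega(v\log d)$ examples, whereas the worst case under record-level privacy is $\Theta(vd)$. The learner uses no public data and makes no assumption on the distribution. It samples a reference distribution from a tempered posterior on an infinite tree. We prove that a small cover of the class under this distribution is also a cover on the private data. The result extends to real-valued classes, to synthetic data, and to any neighboring relation given by a graph on a finite set of records.

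## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) requires an algorithm to behave almost identically on neighboring datasets. Its cost depends on which datasets count as neighbors. Under the standard *record-level* relation, one example may be replaced by any other.

The general-purpose learner for this relation applies the exponential mechanism to the whole hypothesis class (Kasiviswanathan et al., 2011). A class of VC dimension $v$ over $\{0,1\}^d$ has $2^{O(vd)}$ members, so $O(vd)$ examples suffice. The factor $d$ over non-private learning cannot be avoided under pure DP (Feldman and Xiao, 2015).

Often the secret is a small part of a record, such as one survey answer or one region of an image. *Per-attribute* DP models this by letting neighbors differ in a single attribute of a single record. Ghazi et al. (2023) obtained large savings in this model for point functions, thresholds and robust halfspaces. Their algorithms use the structure of these classes, which leaves the general question:

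> Can every class of VC dimension $v$ over $\{0,1\}^d$ be learned under pure per-attribute privacy from $\mathrm{poly}(v,\log d)$ examples?

There are two obstacles. An arbitrary class need not respect Hamming distance, so flipping one bit can change the loss as much as replacing the record. Moreover, every attribute is protected, so no part of the data can be treated as public.

Our central observation is that a log-likelihood can be insensitive to one attribute while still ranging over an interval of length $\Theta(d)$. We use it as the score of an exponential mechanism over distributions. The analysis needs only that the sampled distribution cannot be improved in one step. Specifically, we:

- construct a private cover of any class of bounded VC dimension or pseudo-dimension (Theorem 1),
- deduce a proper agnostic learner with $O(v\log^2 d)$ examples, which answers the question, and a synthetic data mechanism (Theorems 2 and 3),
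- prove that $\Omega(v\log d)$ examples can be necessary, even for improper learners (Theorem 4).

All results concern sample complexity. The mechanisms are not computationally efficient.

## 2 Related Work

**Record-Level Private Learning.** Feldman and Xiao (2015) characterize pure private learning through communication complexity. They show that lines in a finite plane are hard to learn despite having VC dimension two. Our lower bound combines that class with a packing argument (Hardt and Talwar, 2010). Under approximate DP, learnability is equivalent to finite Littlestone dimension (Alon et al., 2022), and Stemmer and Tsfadia (2026) recently refuted the log-star conjecture on its sample complexity. For synthetic data, Blum et al. (2013) obtain a bound linear in $vd$. Fitzsimons (2026) proves the square-root error rate for finite workloads under pure DP, with sample size linear in $d$.

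**Finer Neighboring Relations.** Per-attribute DP appears in Kifer and Machanavajjhala (2011) and is a case of metric privacy (Chatzikokolakis et al., 2013). The closest work to ours is Ghazi et al. (2023). They release histograms with error $O(\log d/\varepsilon)$, derive learners for points and thresholds, and give a dimension-independent learner for robust halfspaces. Their iterative mechanism for general workloads pays for the logarithm of the number of queries, which can be of order $vd$ for a VC class. Durmaz et al. (2026) define the patch-level relation for images that we treat in Section 5.

**Covers from Public Information.** If features are public, or if public unlabeled data is available, one can build a small cover of the class and select from it privately (Beimel et al., 2016; Alon et al., 2019). A known reference measure that dominates the data distribution serves the same purpose (Chaudhuri and Hsu, 2011; Haghtalab et al., 2020). We keep the selection step and obtain the reference measure from the private data.

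**Posterior Sampling and Reweighting.** Posterior sampling is private when the log-likelihood is Lipschitz or bounded (Dimitrakakis et al., 2014; Wang et al., 2015). Our prior is a description length in the sense of Barron and Cover (1991). Measuring the progress of a reweighting by relative entropy comes from private multiplicative weights (Hardt and Rothblum, 2010), and linking covers across scales is chaining (Dudley, 1978). We combine these ideas so that privacy is charged once, however many reweighting steps occur.

## 3 Background and Preliminaries

**Neighboring Relation.** Let $X$ be a set of $N\ge2$ feature vectors, with $N$ finite. Let $G$ be an undirected graph on $X$ with degrees at most $\Delta$, where $\Delta\geq1$. Let $Y$ be a label space.

**Definition 1.** Datasets $S,S'\in(X\times Y)^n$ are *neighbors* if they agree outside one index $i$, and $x_i,x_i'$ are equal or adjacent in $G$. The label at $i$ may change arbitrarily. A mechanism $M$ is *$\varepsilon$-DP* if $\Pr[M(S)\in O]\le e^\varepsilon\Pr[M(S')\in O]$ for all neighbors and all events $O$.

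The hypercube gives per-attribute DP, with $\Delta=d$. The complete graph gives record-level DP. Post-processing, adaptive composition and group privacy hold for every $G$.

**Classes and Losses.** Throughout, $F\subseteq[0,1]^X$ is a nonempty class of pseudo-dimension at most $v$, where $v\ge1$. For binary classes this is the VC dimension. We write $\nu(f)=\sum_x\nu(x)f(x)$ and $S(f)=\frac1n\sum_if(x_i)$.

The loss $\ell(a,y)\in[0,1]$ is 1-Lipschitz in $a$. Binary classification is the case $\ell(a,y)=|a-y|$. Empirical and population risks are denoted by $L_S$ and $L_D$. The letter $c$ denotes positive absolute constants.

**Proposition 1** (Haussler, 1995). For every distribution $\nu$ and $\delta\in(0,1]$, a subset of $F$ with pairwise distances $\nu(|f-g|)>\delta$ has at most $e(v+1)(2e/\delta)^v$ elements.

A maximal such subset is a $\delta$-cover. Hence, for $t\ge4$, the class $F$ contains an $e^{-t}$-cover in $L_1(\nu)$ of size at most $e^{2vt}$.

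**Proposition 2** (McSherry and Talwar, 2007). For a fixed finite $C\subseteq F$, sampling $f\in C$ with probability proportional to $e^{-\varepsilon nL_S(f)/2}$ is $\varepsilon$-DP for every $G$. With probability at least $1-\beta$, the output satisfies $L_S(f)\le\min_C L_S+2\ln(|C|/\beta)/(\varepsilon n)$.

**Proposition 3** (uniform convergence). Let $S\sim D^n$ and $\alpha,\beta\in(0,\frac12]$. Each of the following holds with probability at least $1-\beta$.

(a) If $n\ge c(v+\ln\frac1\beta)/\alpha^2$, then $\sup_F|L_S-L_D|\le\alpha$.

(b) In binary classification, if $n\ge c(v\ln\frac1\alpha+\ln\frac1\beta)/\alpha$, then every $f\in F$ with $L_S(f)\le\alpha/2$ has $L_D(f)\le\alpha$.

Part (a) is the standard consequence of Proposition 1, the entropy integral and contraction (Ledoux and Talagrand, 1991). For (b), see Blumer et al. (1989).

## 4 Private Learning via Sampled Reference Distributions

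We first introduce distributions whose log-density varies slowly along $G$. We then arrange them in a tree and sample a node. Finally, we choose the tree so that the sampled node yields a cover of $F$ on the data.

### 4.1 Smooth Distributions

**Definition 2.** A distribution $\nu$ on $X$ is *$\lambda$-smooth* if $\nu(x)\le e^\lambda\nu(x')$ for all adjacent $x,x'$.

The uniform distribution $U$ is smooth, and mixtures preserve smoothness. Any distribution can be made smooth while keeping a fixed share of its mass in place.

**Lemma 1.** Let $\rho\in(0,\frac12]$ and $\lambda=\ln(\Delta/\rho)$. For every distribution $\mu$ there is a $\lambda$-smooth distribution $K_\rho\mu$ with $K_\rho\mu\ge(1-\rho)\mu$ pointwise.

*Proof.* See Appendix A.1.

### 4.2 Sampling from a Refinement Tree

**Definition 3.** A *$\lambda$-refinement tree* is a rooted tree, possibly of infinite depth, in which each node has finitely many children. Each node $u$ carries a strictly positive $\lambda$-smooth distribution $\nu_u$. Each non-root node carries a cost $k(u)\ge0$, and every node $u$ satisfies
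$$\sum_{u'\text{ child of }u}e^{-k(u')}\le\tfrac12 .$$

The tree does not depend on the data. Let $\bar k(u)$ be the total cost along the path from the root to $u$. The *tree mechanism* outputs $u$ with probability proportional to
$$W_S(u)=e^{-\bar k(u)}\prod_{i=1}^n\nu_u(x_i)^{\varepsilon/(2\lambda)} .$$

**Lemma 2.** The tree mechanism is well defined and $\varepsilon$-DP. For every $S$, with probability at least $1-\beta$, every child $u'$ of the output $u$ satisfies
$$S\Big(\ln\frac{\nu_{u'}}{\nu_u}\Big)\le\frac{2\lambda}{\varepsilon n}\Big(k(u')+\ln\frac1\beta\Big).\tag{1}$$

*Proof.* See Appendix A.2.

The usual analysis of the exponential mechanism compares the output with the best node and pays for the entire path to that node. Inequality (1) pays for one edge.

### 4.3 Private Covers

Suppose two binary hypotheses disagree on a set of $\nu$-measure at most $e^{-t}$. If both belong to covers at precision $e^{-O(t)}$, the set can be specified at cost $O(vt)$. Moving a little mass onto it raises the log-likelihood of each record inside it by $\Omega(t)$.

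The factor $t$ now cancels in (1). So the set contains only about $v\lambda/\varepsilon$ records, whatever its scale. Doubling $t$ repeatedly reaches the resolution of single points after $O(\log\log N)$ scales.

**Theorem 1.** Let $\varepsilon>0$, $\eta\in(0,\frac12]$, $s\ge2\ln(4/\eta)$ and $J=\lceil\log_2(1+(\ln N)/s)\rceil$. There is an $\varepsilon$-DP mechanism that outputs a set $C\subseteq F$ with $\ln|C|\le2vs$, together with a map $\pi:F\to C$. For every $S$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
$$\sup_{f\in F}S\big(|f-\pi(f)|\big)\le3\eta+\frac{2\ln(2\Delta)}{\varepsilon n}\Big(10vJ+\ln\frac1\beta\Big).$$

*Proof.* See Appendix A.3.

### 4.4 Sample Complexity

Selecting from the private cover gives our main result. Define
$$\Lambda=\ln(2\Delta)\,\Big\lceil\log_2\Big(1+\frac{\ln N}{\ln(2\Delta)}\Big)\Big\rceil .$$
On the hypercube, $\Lambda=O(\log^2d)$.

**Theorem 2.** Let $\varepsilon\in(0,1]$ and $\alpha,\beta\in(0,\frac12]$. There is an $\varepsilon$-DP learner with output $\hat f\in F$ such that, for every $D$, we have $L_D(\hat f)\le\inf_FL_D+\alpha$ with probability at least $1-\beta$, provided that
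$$n\ge c\left(\frac{v+\ln\frac1\beta}{\alpha^2}+\frac{v\Lambda+v\ln\frac1\alpha+\ln(2\Delta)\ln\frac1\beta}{\varepsilon\alpha}\right).$$
For realizable binary classification, the first term can be omitted.

*Proof.* See Appendix A.4.

**Generalization to Synthetic Data.** A second refinement tree, built on the cover, releases all empirical averages of the class at once.

**Theorem 3.** Let $\varepsilon\in(0,1]$ and $\alpha,\beta\in(0,\frac12]$. There is an $\varepsilon$-DP mechanism that outputs a distribution $\mu$ on $X$ such that, for every $S$, we have $\sup_{f\in F}|\mu(f)-S(f)|\le\alpha$ with probability at least $1-\beta$, provided that
$$n\ge c\left(\frac{(v\ln\frac1\alpha+\ln\frac1\beta)\ln(\Delta/\alpha)}{\varepsilon\alpha^2}+\frac{v\ln(2\Delta)\ln(2+\ln N)}{\varepsilon\alpha}\right).$$

*Proof.* See Appendix A.5.

**Tightness.** The product of $v$ and the logarithm of the local neighborhood size is necessary.

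**Theorem 4.** Let $v\ge2$ and $\alpha\in(0,\frac18]$, and let $m$ exceed an absolute constant. Suppose $X$ contains $v$ disjoint sets of size $m$, each of diameter at most two in $G$. Then there is a binary class of VC dimension at most $v$ with the following property. Any $\varepsilon$-DP learner, proper or not, that achieves error at most $\alpha$ with probability at least $\frac12$ on every realizable distribution needs
$$n\ge \frac{c\,v\ln m}{\varepsilon\alpha}.$$

*Proof.* See Appendix A.6.

## 5 Consequences for Specific Neighboring Relations

The table gives worst-case bounds over binary classes, for constant $\varepsilon,\alpha,\beta$. In the patch-level relation, an image has $d$ pixels with $q$ colors. A rectangle of fixed shape with $p$ pixels may be overwritten at any location.

| Protected change | $\Delta$ | Generic learner | Theorem 2 | Theorem 4 |
|---|---|---|---|---|
| One of $d$ bits | $d$ | $O(vd)$ | $O(v\log^2d)$ | $\Omega(v\log d)$ |
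| One patch | $dq^p$ | $O(vd\log q)$ | $O\big(v(p\log q+\log d)\log\frac{2d}p\big)$ | $\Omega(vp\log q)$ |
| Whole record | $N$ | $O(v\log N)$ | $O(v\log N)$ | $\Omega(v\log N)$ |

The sets required by Theorem 4 are obtained as follows, with their size assumed to exceed the constant in that theorem.

- **Bits** ($v\le2^{d/2}$). Fix the first $\lceil d/2\rceil$ bits and let the remaining bits form a unit vector.
- **Patches** ($v\le q^{d-p}$). Fix all pixels outside one patch.
- **Records** ($v\le\sqrt N$). Take any disjoint sets of size $\lfloor\sqrt N\rfloor$.

Passing from records to attributes therefore reduces the worst-case overhead of pure privacy from $d$ to between $\log d$ and $\log^2d$. For example, all halfspaces over $\{0,1\}^d$ can be learned from $O(d\log^2d)$ examples, with no margin assumption.

## 6 Limitations and Future Work

First, our bounds on the hypercube differ by a factor of $\log d$, which is the number of scales in Theorem 1. We do not know whether this factor is necessary.

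Second, the mechanism manipulates distributions on all of $X$ and samples by rejection. Efficient versions for structured classes remain to be found.

Finally, the proof needs covering numbers that are polynomial in the inverse precision. It does not apply to partial concept classes, or to classes that only have bounded fat-shattering dimension.

## 7 Conclusion

Under pure per-attribute privacy, the VC dimension determines the sample complexity of learning up to a factor polylogarithmic in the number of attributes. The hypothesis class need not be compatible with the neighboring relation. It is enough that each record has few neighbors, since one posterior sample can then take the place of public unlabeled data.

## A Proofs

### A.1 Proof of Lemma 1

Let $\operatorname{dist}$ be the graph distance, with the convention $e^{-\infty}=0$. At most $\Delta^r$ points lie at distance $r$ from $z$, so
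$$1\le Z_z:=\sum_xe^{-\lambda\operatorname{dist}(z,x)}\le\sum_{r\ge0}\rho^r=\frac1{1-\rho}.$$
Define
$$(K_\rho\mu)(x)=\sum_z\mu(z)\,\frac{e^{-\lambda\operatorname{dist}(z,x)}}{Z_z}.$$
This is a mixture of distributions that are $\lambda$-smooth by the triangle inequality. The term $z=x$ contributes at least $(1-\rho)\mu(x)$. ∎

### A.2 Proof of Lemma 2

**Normalization.** By induction, the sum of $e^{-\bar k(u)}$ over nodes of depth $t$ is at most $2^{-t}$. Since $0<\nu_u(x)\le1$, the total weight $Z_S=\sum_uW_S(u)$ lies in $(0,2]$.

The mechanism can be run by rejection. Starting at the root, move to a child $u'$ with probability $e^{-k(u')}$, stop with probability $\frac12$, and otherwise restart. On stopping at $u$, accept with probability $\prod_i\nu_u(x_i)^{\varepsilon/(2\lambda)}$, and otherwise restart.

**Privacy.** For neighbors $S,S'$, smoothness gives $e^{-\varepsilon/2}\le W_S(u)/W_{S'}(u)\le e^{\varepsilon/2}$ for every $u$. The same bounds hold for $Z_S/Z_{S'}$. Output probabilities therefore differ by a factor of at most $e^\varepsilon$.

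**Local optimality.** Let $B$ be the set of nodes that have a child violating (1). For each $u\in B$, choose one such child $\phi(u)$. Then
$$\ln\frac{W_S(\phi(u))}{W_S(u)}=-k(\phi(u))+\frac{\varepsilon n}{2\lambda}\,S\Big(\ln\frac{\nu_{\phi(u)}}{\nu_u}\Big)>\ln\frac1\beta .$$
A node has only one parent, so $\phi$ is injective. Hence
$$\sum_{u\in B}W_S(u)\le\beta\sum_{u\in B}W_S(\phi(u))\le\beta Z_S .\qquad∎$$

### A.3 Proof of Theorem 1

Put $\lambda=\ln(2\Delta)$, $\kappa=2\lambda/(\varepsilon n)$ and $s_j=2^js$ for $0\le j\le J$. Note that $s\ge2\ln8>4$ and $s_J\ge s+\ln N$.

For each strictly positive distribution $\nu$, use Proposition 1 to fix sets $C_j\subseteq F$ and maps $p_j:F\to C_j$ such that
$$|C_j|\le e^{2vs_j},\qquad \nu(|f-p_jf|)\le e^{-s_j}\quad\text{for all }f\in F .$$
These choices depend only on $\nu$.

**The tree.** The root carries $U$. Consider a node carrying $\nu$. It has one child for each pair $(j,f)$ with $0\le j<J$ and $f\in C_{j+1}$ for which $g=|f-p_jf|$ is not identically zero. This child has cost $5vs_j$ and carries
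$$\nu'=(1-\eta)\,\nu+\frac\eta2\,U+\frac\eta2\,K_{1/2}\Big(\frac{g\,\nu}{\nu(g)}\Big).$$
Different paths define different nodes, even if they carry the same distribution.

By induction, every distribution in the tree is $\lambda$-smooth and is at least $\eta/(2N)$ pointwise. The costs are admissible because
$$\sum_{j<J}|C_{j+1}|\,e^{-5vs_j}\le\sum_{j\ge0}e^{-vs_j}\le\sum_{j\ge0}e^{-4\cdot2^j}<\tfrac12 .$$

**The output.** Run the tree mechanism, and let $\nu$, $C_j$ and $p_j$ belong to the sampled node. For $f\in F$, define $f_J=p_Jf$ and $f_j=p_jf_{j+1}$ for $j=J-1,\dots,0$. Output $C=C_0$ and $\pi(f)=f_0$. This is post-processing, so it is $\varepsilon$-DP by Lemma 2. From now on, assume that (1) holds, which happens with probability at least $1-\beta$.

**One scale.** Fix a child $(j,f)$ with its function $g$. We have $\nu(g)\le e^{-s_j}$ and $\eta/4\ge e^{-s_j/2}$. Lemma 1 then gives
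$$\frac{\nu'(x)}{\nu(x)}\ge1-\eta+\frac{\eta\,g(x)}{4\,\nu(g)}\ge(1-\eta)\big(1+g(x)e^{s_j/2}\big).$$
By concavity, $\ln(1+ta)\ge t\ln(1+a)$ for $t\in[0,1]$ and $a\ge0$. Also $\ln(1-\eta)\ge-2\eta$. Therefore
$$\ln\frac{\nu'(x)}{\nu(x)}\ge\frac{s_j}2\,g(x)-2\eta .$$
Averaging over the data and applying (1) yields
$$S(|f-p_jf|)\le10\kappa v+\frac2{s_j}\Big(2\eta+\kappa\ln\frac1\beta\Big).\tag{2}$$
Inequality (2) is trivial when $g\equiv0$. It thus holds for all $j<J$ and all $f\in C_{j+1}$.

**All scales.** Let $f\in F$. For every $x$,
$$|f(x)-f_J(x)|\le\frac{e^{-s_J}}{\nu(x)}\le\frac{2e^{-s}}\eta\le\eta .$$
Apply (2) to $f_{j+1}\in C_{j+1}$ for each $j<J$. Since $\sum_j2/s_j\le4/s\le1$, we obtain
$$S(|f-f_0|)\le\eta+\sum_{j<J}S(|f_{j+1}-f_j|)\le3\eta+\kappa\Big(10vJ+\ln\frac1\beta\Big).\qquad∎$$

### A.4 Proof of Theorem 2

Set $\eta=\alpha/24$ and $s=\max\{\ln(2\Delta),\,2\ln(4/\eta)\}$. Then $J\ln(2\Delta)\le\Lambda$ and $s=O(\Lambda+\ln\frac1\alpha)$.

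Run Theorem 1 with privacy parameter $\varepsilon/2$. Then select $\hat f\in C$ by Proposition 2, again with parameter $\varepsilon/2$. The composition is $\varepsilon$-DP.

For a large enough constant $c$, the assumption on $n$ gives
$$\frac{4\ln(2\Delta)}{\varepsilon n}\Big(10vJ+\ln\frac3\beta\Big)\le\frac\alpha8,\qquad\frac4{\varepsilon n}\Big(2vs+\ln\frac3\beta\Big)\le\frac\alpha4 .$$
Except with probability $\beta/3$, every $f\in F$ has $S(|f-\pi(f)|)\le\alpha/4$. Since the loss is Lipschitz, this implies $\min_CL_S\le\inf_FL_S+\alpha/4$. Except with a further probability $\beta/3$, the selection step then gives
$$L_S(\hat f)\le\inf_FL_S+\alpha/2 .$$
Proposition 3(a), with accuracy $\alpha/4$ and failure probability $\beta/3$, completes the agnostic case.

In the realizable case $\inf_FL_S=0$, and we use Proposition 3(b) instead. Its sample requirement is implied by the second term of the bound, because $\varepsilon\le1$. ∎

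### A.5 Proof of Theorem 3

Let $\gamma=\alpha/8$. Run Theorem 1 with privacy parameter $\varepsilon/2$, with $\eta=\gamma/6$ and with $s=2\ln(4/\eta)$. Then $\ln|C|=O(v\ln\frac1\alpha)$ and $J=O(\ln(2+\ln N))$. By the assumption on $n$, except with probability $\beta/2$,
$$S(|f-\pi(f)|)\le\gamma\quad\text{for all }f\in F.$$

Given $C$, build a second tree with $\rho=\gamma^2/2$, $\lambda=\ln(\Delta/\rho)$ and root $U$. A node carrying $\nu$ has one child for each $(f,\sigma)\in C\times\{-1,1\}$. This child has cost $\ln(4|C|)$ and carries
$$\nu'=K_\rho\big((1+\gamma g)\nu\big),\qquad g=\sigma\,(f-\nu(f)).$$
Since $\nu(g)=0$ and $|g|\le1$, the measure $(1+\gamma g)\nu$ is a strictly positive distribution. So this is a $\lambda$-refinement tree. Lemma 1 and the inequality $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$ give
$$\ln(\nu'/\nu)\ge\ln(1-\rho)+\ln(1+\gamma g)\ge\gamma g-2\gamma^2 .$$

Run the tree mechanism with parameter $\varepsilon/2$, and let $\nu$ be the distribution of the sampled node. By Lemma 2, except with probability $\beta/2$, every $f\in C$ satisfies
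$$\gamma\,|S(f)-\nu(f)|\le2\gamma^2+\frac{4\lambda}{\varepsilon n}\ln\frac{8|C|}\beta\le3\gamma^2,$$
where the last step uses the assumption on $n$.

On both events, $|S(f)-\nu(\pi(f))|\le4\gamma$ for all $f\in F$. Using a fixed rule that depends only on $(\nu,\pi)$, output a distribution $\mu$ with
$$|\mu(f)-\nu(\pi(f))|\le4\gamma\quad\text{for all }f\in F,$$
or output $U$ if none exists. On both events the empirical distribution is feasible, so $\mu$ exists and has error at most $8\gamma=\alpha$. Privacy follows from adaptive composition and post-processing. ∎

### A.6 Proof of Theorem 4

**The class.** Let $b=\lfloor v/2\rfloor$, and let $r$ be a power of two with $\sqrt m/2<r\le\sqrt m$. In each of $b$ of the given sets, identify $r^2$ points with the plane $\mathbb F_r^2$. Take a point $x_0$ from one of the unused sets.

A parameter $\theta$ specifies a non-vertical line in each plane. Its concept equals 1 exactly on these lines. Lines have VC dimension at most two, so the class has VC dimension at most $2b\le v$.

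The distribution $D_\theta$ returns $(x_0,0)$ with probability $1-8\alpha$. Otherwise it picks one of the planes uniformly. It then returns, with equal probability, a uniform point on that plane's line with label 1, or a uniform point of the plane off the line with label 0.

**A fixed hypothesis is rarely accurate.** Fix $h:X\to\{0,1\}$ and draw $\theta$ uniformly. In one plane, let $a$, $a'$ and $\bar a$ be the averages of $h$ on the line, off the line and on the whole plane. The error within this plane is $(1-a+a')/2$. If it is at most $\frac14$, then
$$a-\bar a=(1-1/r)(a-a')\ge\tfrac14 .$$
The values of a random affine function on $\mathbb F_r$ are uniform and pairwise independent. Hence $\mathbb Ea=\bar a$ and $\operatorname{Var}a\le1/(4r)$. By Chebyshev's inequality, the error within the plane is at most $\frac14$ with probability at most $4/r$.

If $L_{D_\theta}(h)\le\alpha$, the average error over the planes is at most $\frac18$. At least half of the planes then have error at most $\frac14$. The lines are independent, so
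$$\Pr_\theta[L_{D_\theta}(h)\le\alpha]\le2^b(4/r)^{b/2}=(16/r)^{b/2}.\tag{3}$$

**Group privacy.** Fix a parameter $\theta_0$. Couple $S\sim D_\theta^n$ with $S'\sim D_{\theta_0}^n$ so that corresponding records either both equal $(x_0,0)$ or lie in the same plane. By Markov's inequality, with probability at least $\frac34$, at most $32\alpha n$ records lie in the planes. In that case, $S$ and $S'$ are joined by at most $64\alpha n$ neighboring steps.

A learner $M$ that succeeds with probability at least $\frac12$ must therefore satisfy
$$\tfrac14\le e^{64\varepsilon\alpha n}\,\Pr[L_{D_\theta}(M(S'))\le\alpha]\quad\text{for every }\theta .$$
The law of $M(S')$ does not depend on $\theta$. Averaging over $\theta$ and applying (3) gives
$$64\,\varepsilon\alpha n\ge\frac b2\ln\frac r{16}-\ln4 .$$
Since $b\ge v/3$ and $r>\sqrt m/2$, the right-hand side is $\Omega(v\ln m)$ once $m$ exceeds an absolute constant. ∎
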